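\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ts}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Tensor kernel based noise-free sampling]{Tensor kernel based noise-free sampling in polynomial time for spatially mixing potentials on the torus}
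\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a noise-free interacting particle algorithm samples a class of non-Gaussian distributions at a cost polynomial in the dimension. The target is a Gibbs distribution on the $d$-dimensional torus whose potential is a sum of uniformly smooth local terms on a graph of bounded degree. The particles start independent and uniform, and then follow an annealed Stein variational iteration whose kernels are sums of rank-one tensor trains. Under a spatial mixing condition along the annealing path, $(d/\delta)^{O(1)}$ particles and operations bring the law of every particle within total variation distance $\delta$ of the target. The condition requires no convexity. It holds for one-dimensional chains at every temperature, for lattice models with strong spatial mixing along the path, and for weak couplings on any graph of bounded degree. On lattices, a prescribed relative entropy per coordinate is reached at every temperature with numbers of particles and iterations that do not depend on $d$. For comparison, we show that steady states of the tensor train sampler TT-BRWP can approach the target, as the regularization vanishes, only if the target is Gaussian. We also find the sharp exponential number of particles at which one TT-BRWP step begins to preserve standard Gaussian samples.
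\end{abstract}
\maketitle

\section{Introduction}

Many problems in Bayesian inference and statistical physics require samples from a density proportional to $e^{-V}$ in a large number $d$ of variables. The standard tools discretize the overdamped Langevin dynamics and add fresh Gaussian noise at each step. For smooth potentials satisfying a log-Sobolev inequality, their cost is polynomial in $d$, with accuracy measured in Kullback--Leibler (KL) divergence \cite{VW}.

Noise-free algorithms replace the Brownian motion by the score function of the evolving density, which is estimated from the particles themselves. The idea goes back to the diffusion velocity method \cite{DM}; see \cite{ABPR} for a recent analysis of its continuum limit. The backward regularized Wasserstein proximal scheme (BRWP) \cite{TOL} computes the score from the kernel formula of \cite{LLO}. Han, Osher and Li \cite{HOL} evaluate this formula in the tensor train (TT) format \cite{Ose} and apply it to a corrected density estimate. For Gaussian targets and infinitely many particles, they prove that the resulting algorithm, TT-BRWP, is unbiased and mixes in $\mathcal{O}(\log d)$ iterations, and they ask for a theory covering non-Gaussian targets. Later work treats preconditioning for Gaussian targets \cite{TOL2}, and the density-level BRWP iteration for strongly log-concave targets under regularity assumptions on the iterates \cite{HOL2}.

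Behind this program lies a basic question. Can a noise-free system of \emph{polynomially many} interacting particles produce accurate samples of a non-Gaussian distribution in high dimension? The most developed finite-particle theory concerns Stein variational gradient descent (SVGD) \cite{LW}. After the first rates in \cite{SM}, Banerjee, Balasubramanian and Ghosal \cite{BBG} proved a time-averaged rate $N^{-1/2}$ in kernel Stein discrepancy for $N$ particles, with polynomial dependence on $d$. This discrepancy is weak, and the Wasserstein rates derived from it suffer from the curse of dimensionality. There are further results for regularized SVGD \cite{HBBG}, for SVGD with added Langevin noise \cite{BK}, and for Gaussian families \cite{LGBP}, while variance collapse in high dimension is analyzed in \cite{Ba}. We know of no earlier total variation guarantee, polynomial in $d$, for a noise-free interacting particle sampler and a non-Gaussian, non-product target.

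We give such a guarantee for potentials on the torus that are sums of smooth local terms on a graph of bounded degree. The only randomness is in the initial particles, which are independent and uniform. Our results are the following.

Firstly, under a spatial mixing condition at every inverse temperature between $0$ and that of the target, the KL divergence per particle and per coordinate is at most $\varepsilon$ with $\varepsilon^{-O(1)}$ particles and iterations, whatever the dimension (Theorem \ref{thm_mixing}). Consequently $(d/\delta)^{O(1)}$ operations give total variation accuracy $\delta$ for the full $d$-dimensional law of each particle (Corollary \ref{cor_TV}). The exponents depend on the constants in the assumptions. The targets covered may have exponentially many modes.

Secondly, on lattices no mixing condition is needed for the number of particles and iterations to be independent of $d$ at a fixed accuracy per coordinate (Theorem \ref{thm_lattice}). In particular, the annealing path may cross phase transitions. The polynomial dependence on $\varepsilon$ is not claimed in this case.

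Thirdly, we explain why TT-BRWP has to be modified. Its unbiasedness is special to Gaussian targets (Proposition \ref{prop_bias}). Even for the standard Gaussian, its one-step behavior has a sharp transition at $N=e^{\alpha_Td}$, where $e^{\alpha_T}\approx2.14$ for a small regularization parameter $T$ (Proposition \ref{prop_threshold}).

The components of the algorithm are known. It is SVGD with local kernels, as proposed in \cite{WZL,Zhuo}, and with annealing, as proposed in \cite{DF}. In the proof, the entropy balance for the joint law of the particles comes from \cite{BBG}. The divergence equation for the energy along a tempering path is used in \cite{MM,Nus}, and a related action bound for annealed Langevin dynamics appears in \cite{GTC}. Our contribution is to show that a local approximate solution of this one equation controls the KL divergence of the particle system, and to construct such solutions with polynomial norm. The construction adapts the recursion of Anand and Jerrum \cite{AJ} from random samples to smooth vector fields.

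Section \ref{sec_problem} recalls TT-BRWP and proves its two limitations. Section \ref{sec_review} introduces the potentials and kernels. Section \ref{sec_algo} presents the algorithm, its analysis and its complexity. The paper is theoretical and contains no numerical experiments.

\section{Problem Statement and Limitations of TT-BRWP}
\label{sec_problem}

We wish to sample from the distribution $\Pi^*$ with density proportional to $e^{-V}$, where the inverse temperature of the target is absorbed into $V$. Score-based algorithms approximate the equation
\begin{equation}
\label{flow}
\frac{dX}{dt}=-\nabla V(X)-\nabla\log\rho(t,X),
\end{equation}
in which $\rho(t,\cdot)$ is the density of $X(t)$. We write $\KL(\cdot\|\cdot)$ for the KL divergence and $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

Let $x_1,\dots,x_N\in\R^d$ have sample mean $\mu$ and sample covariance $\Sigma$. TT-BRWP \cite{HOL} forms the density estimate
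\begin{equation}
\label{KDE}
\rho_0=\frac1N\sum_{j=1}^N\cN\Big(\mu+\frac{x_j-\mu}{\sqrt2},H\Big),\qquad H=\frac12\Sigma-T^2\Sigma^{-1},
\end{equation}
which requires $H$ to be positive definite. It then applies the kernel formula
\begin{equation}
\label{kernel_formula}
\rho_T(x)=\int_{\R^d}\frac{\exp\big[-\frac12\big(V(x)+\frac{|x-y|^2}{2T}\big)\big]}{\int_{\R^d}\exp\big[-\frac12\big(V(z)+\frac{|z-y|^2}{2T}\big)\big]dz}\,\rho_0(y)\,dy
\end{equation}
and moves the particles to $x_i^+=x_i-h(\nabla V+\nabla\log\rho_T)(x_i)$. In this section \eqref{kernel_formula} is evaluated exactly, so that TT approximation errors play no role.

With infinitely many particles, the empirical measure in \eqref{KDE} is replaced by a distribution $\Pi$. We call $\Pi$ a \emph{steady state} if $\nabla V+\nabla\log\rho_T$ vanishes on $\R^d$.

\begin{proposition}
\label{prop_bias}
Let $V\in C^1(\R^d)$ be bounded below, and let $\Pi^*$ have finite second moments. If steady states of TT-BRWP converge to $\Pi^*$ in Wasserstein-2 distance along a sequence $T\to0$, then $\Pi^*$ is Gaussian.
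\end{proposition}
\begin{proof}
Let $X\sim\Pi^*$ have mean $\mu$ and covariance $\Sigma$, and let $Y\sim\cN(0,\Sigma)$ be independent of $X$. Along the sequence, $\rho_0$ converges weakly to the law of $\mu+(X-\mu+Y)/\sqrt2$. Since $e^{-V/2}$ is bounded, continuous and positive, the Markov kernel in \eqref{kernel_formula} concentrates at $x=y$ as $T\to0$, uniformly for $y$ in compact sets. Hence $\rho_T$ has the same weak limit as $\rho_0$.

At a steady state, $\rho_T$ is the density of $\Pi^*$. The characteristic function of $X-\mu$ therefore satisfies $\chi(\xi)=\chi(\xi/\sqrt2)e^{-\xi^\ts\Sigma\xi/4}$. Iterating gives $\chi(\xi)=e^{-\xi^\ts\Sigma\xi/2}$.
\end{proof}

Next we start the algorithm from exact samples of a Gaussian target and ask whether one step leaves them in place. The proof uses a truncation familiar from importance sampling \cite{CD}. Related transitions for kernel density estimates are studied in \cite{BM}.

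\begin{proposition}
\label{prop_threshold}
Let $V(x)=|x|^2/2$, fix $0<T<1/\sqrt2$ and $0<h\le1$, and set
\[
\varrho=\frac{1}{\sqrt2(1+T)},\qquad \alpha_T=-\frac12\log(1-\varrho^2)+\frac{\varrho}{1+\varrho}.
\]
Let $x_1,\dots,x_N$ be independent with law $\Pi^*$, where $N\ge d^6$ and $d^{-1}\log N\to\alpha<\infty$ as $d\to\infty$.
\begin{enumerate}
\item If $\alpha>\alpha_T$, then $|x_1^+-x_1|\to0$ in probability.
\item If $\alpha<\alpha_T$, then $|x_1^+-(1-\frac{h\varrho}{1+\varrho})x_1|\to0$ in probability, and $d_{TV}(\mathrm{Law}(x_1^+),\Pi^*)\to1$.
\end{enumerate}
As $T\to0$, we have $e^{\alpha_T}\to\sqrt2\,e^{\sqrt2-1}\approx2.14$.
\end{proposition}
\begin{proof}
The kernel formula maps $\cN(y,H)$ to $\cN\big(\frac{y}{1+T},\frac{H}{(1+T)^2}+\frac{2T}{1+T}I\big)$. In probability, $|\mu|+\|\Sigma-I\|=\mathcal{O}(d/\sqrt N)$ and $\max_j|x_j|^2=\mathcal{O}(d)$. Replacing $(\mu,\Sigma)$ by $(0,I)$ thus changes the exponents of the mixture components at $x_1$ by $\mathcal{O}(1/d)$, and changes $x_1^+$ by $\mathcal{O}(d^{-1/2})$. After this replacement, $\rho_T=N^{-1}\sum_j\cN(\varrho x_j,(1-\varrho^2)I)$, and
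\begin{equation}
\label{one_step}
x_1^+-x_1=\frac{h\varrho}{1-\varrho^2}\bigg(\varrho x_1-\frac{\sum_j\Theta(x_1,x_j)x_j}{\sum_j\Theta(x_1,x_j)}\bigg).
\end{equation}
Here $\Theta$ is the density of a pair $(X,Y)$ of standard Gaussian vectors with cross-covariance $\varrho I$, relative to an independent pair. Put $\alpha_0=-\frac12\log(1-\varrho^2)$. Then $\log\Theta(x,x)=\alpha_0d+\frac{\varrho}{1+\varrho}|x|^2$, so $d^{-1}\log\Theta(x_1,x_1)\to\alpha_T$ in probability.

Suppose $\alpha<\alpha_T$. The sum $\sum_{j\ge2}\Theta(x_1,x_j)$ has mean $N-1$. By Markov's inequality it is exponentially smaller than $\Theta(x_1,x_1)$ with probability tending to one. The ratio in \eqref{one_step} is then $x_1+o(1)$. This gives the limit in (2). Since $|x_1^+|^2/d$ converges to a number below $1$, the total variation distance tends to $1$.

Suppose $\alpha>\alpha_T$. Then $\Theta(x_1,x_1)/N$ is exponentially small. Given $x_1$, the vectors $\Theta(x_1,x_j)(1,x_j)$, $j\ge2$, are independent with mean $(1,\varrho x_1)$. Fix $\alpha'\in(\alpha_0,\alpha)$ and split their average according to whether $\Theta\le e^{\alpha'd}$. The first part has expected conditional variance at most $(1+d)e^{\alpha'd}/(N-1)$. The second has expected norm at most
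\[
\sqrt{1+d}\;\mathbb{P}\big(\log\Theta(X,Y)>\alpha'd\big)^{1/2}.
\]
This is exponentially small, because $\log\Theta(X,Y)$ is a sum of $d$ independent copies of a subexponential variable with mean $\alpha_0$. So the ratio in \eqref{one_step} is $\varrho x_1+o(1)$, which proves (1).
\end{proof}

The first limitation arises because the smoothing in \eqref{KDE} acts on the density and changes its shape. The second arises because each particle interacts mostly with itself. We will instead smooth the entire velocity in \eqref{flow}, using kernels that involve few coordinates at a time.

\section{Review on Local Potentials and Tensor Product Kernels}
\label{sec_review}

From now on the state space is $\TT^d$, where $\TT=\R/2\pi\Z$ carries the normalized Lebesgue measure. Subscripts $i,j$ label particles and superscripts $a,b$ label coordinates. For a smooth function $f$, let
\[
\|f\|_*=\max_{\gamma\in\{0,1,2\}^d}\|\partial^\gamma f\|_\infty .
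\]
If $p$ depends on at most $n$ coordinates, the Leibniz rule gives
\begin{equation}
\label{leibniz}
\|pf\|_*\le4^n\|p\|_*\|f\|_* .
\end{equation}

\begin{assumption}
\label{ass_local}
The coordinates $1,\dots,d$ are the vertices of a graph with degrees at most $\Delta$, where $\Delta\ge2$, and $V=\sum_AV_A$, where $A$ runs over the nonempty cliques. Each $V_A$ is smooth, depends only on the coordinates in $A$, and satisfies $\|V_A\|_*\le L$.
\end{assumption}

Each vertex lies in at most $2^\Delta$ cliques, and the graph ball $B_R(a)$ has at most $\Delta^{R+1}$ vertices. We call the graph a \emph{lattice graph of dimension $q$ and range $r$} if its vertices are distinct points of $\Z^q$ and adjacent vertices are at $\ell^\infty$ distance at most $r$. For $\beta\in[0,1]$, let
\[
Z(\beta)=\int e^{-\beta V}dx,\qquad \Pi_\beta(dx)=Z(\beta)^{-1}e^{-\beta V(x)}dx .
\]
Thus $\Pi_0$ is uniform and $\Pi_1=\Pi^*$. For $a\in\Lambda$, let $p^a_\Lambda(\cdot\,|\,x)$ be the conditional density of the coordinate $a$ under $\Pi_\beta$, given the coordinates of $x$ outside $\Lambda$.

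\begin{assumption}[Spatial mixing]
\label{ass_mixing}
There are integers $R\ge0$ and $s\ge1$ such that, for every $a$, the sphere $\partial B(a)=B_{R+1}(a)\setminus B_R(a)$ has at most $s$ vertices and
\[
\int_\TT\big|p^a_\Lambda(y\,|\,x)-p^a_\Lambda(y\,|\,x')\big|\,dy\le\frac1{4s}
\]
whenever $\beta\in[0,1]$, $a\in\Lambda\subset B_R(a)$, and $x,x'$ differ only on $\partial B(a)$.
\end{assumption}

\begin{lemma}
\label{lem_examples}
Under Assumption \ref{ass_local}, Assumption \ref{ass_mixing} holds with $R$ and $s$ independent of $d$ in each of the following cases.
\begin{enumerate}
\item The graph is a lattice graph, and strong spatial mixing holds uniformly for $\beta\in[0,1]$: for every $R$, the integral in Assumption \ref{ass_mixing} is at most $C_0e^{-c_0R}$, with fixed $C_0,c_0>0$.
\item The graph is a lattice graph of dimension $1$, and $L$ is arbitrary.
\item The graph is arbitrary, and $\sum_{A\ni a,\,|A|\ge2}\|V_A\|_\infty\le1/(20\Delta)$ for every $a$.
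\end{enumerate}
\end{lemma}
\begin{proof}
In (1), take $s=(2r(R+1)+1)^q$ and $R$ large.

For (2), we verify the hypothesis of (1). Generate the coordinates in $\Lambda$ sphere by sphere, from radius $R$ inward, under the two conditionings. A clique meets at most two consecutive spheres, so the two procedures are Markov chains with the same transition kernels. The spheres of radii $1,\dots,R$ contain at most $2rR$ vertices in total, so at least half of them have at most $4r$ vertices. On such a sphere the transition density is at least $c_1=\exp(-8r2^\Delta L)$, because this bound holds even when all other coordinates are given. The two chains can therefore be coupled there with probability at least $c_1$, and they agree from then on. The integral is at most $2(1-c_1)^{R/2}$.

In (3), take $R=0$ and $s=\Delta$. The ratio of the two conditional densities lies between $e^{-1/(5\Delta)}$ and $e^{1/(5\Delta)}$, and $e^{1/(5\Delta)}-1\le1/(4\Delta)$.
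\end{proof}

We remark that for lattice systems with compact spins, strong spatial mixing is the classical condition equivalent to a log-Sobolev inequality that is uniform in the volume and the boundary condition \cite{SZ}. Case (1) is thus the regime of uniformly fast Langevin mixing. In case (3), the one-site terms need not be small and may have several deep wells.

We now define the kernels. Let
\[
g(t)=1+2\sum_{n\ge1}\frac{\cos nt}{n^4}=1+\frac{\pi^4}{45}-\frac{t^2(2\pi-t)^2}{24},\qquad 0\le t\le2\pi .
\]
Then $g\in C^2(\TT)$ and $|g|,|g'|,|g''|\le4$. For an integer $m\ge1$, let $\cC_a$ be the family of connected vertex sets that contain $a$ and have at most $m$ elements. Define
\begin{equation}
\label{def_G}
G_a(x,y)=\sum_{S\in\cC_a}\ \prod_{b\in S}g(x^b-y^b).
\end{equation}
A set $S\in\cC_a$ is the vertex set of a walk of length $2(|S|-1)$ from $a$, so $|\cC_a|\le\Delta^{2m}$. Like the heat kernel in \eqref{kernel_formula}, each term of \eqref{def_G} is a tensor train of rank one. Hence the TT ranks of $G_a$ are at most $\Delta^{2m}$, for every $d$ and every ordering of the coordinates.

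In Fourier form, $G_a(x,y)=\sum_{\xi\in\Z^d}\lambda_a(\xi)e^{\mathrm{i}\xi\cdot(x-y)}$ with
\[
\lambda_a(\xi)=\#\{S\in\cC_a:\operatorname{supp}\xi\subset S\}\prod_b\max(1,|\xi_b|)^{-4}.
\]
The reproducing kernel Hilbert space of $G_a$ has the norm $\|f\|_a^2=\sum_\xi|\hat f(\xi)|^2/\lambda_a(\xi)$. If $f$ depends only on the coordinates in some $S\in\cC_a$, then Parseval's identity gives
\begin{equation}
\label{embedding}
\|f\|_a^2\le\sum_\xi|\hat f(\xi)|^2\prod_{b\in S}(1+\xi_b^4)\le2^m\|f\|_*^2 .
\end{equation}
Let $\cH$ be the Hilbert space of vector fields $u=(u^a)$ with $\|u\|_\cH^2=\sum_a\|u^a\|_a^2$. Finally, define the weighted divergence
\[
\cD_\beta u=\nabla\cdot u-\beta\nabla V\cdot u .
\]
Integration by parts shows that $\int\cD_\beta u\,d\Pi_\beta=0$.

\section{Annealed Noise-free Sampling Algorithm with Tensor Kernels}
\label{sec_algo}

Given particles $\bx=(x_1,\dots,x_N)$ and $\beta\in[0,1]$, define the velocity field $v=(v^a)$ by
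\begin{equation}
\label{def_v}
v^a(x)=\frac1N\sum_{j=1}^Nw^a(x,x_j),\qquad w^a(x,y)=\partial_{y^a}G_a(x,y)-\beta\,G_a(x,y)\,\partial_aV(y).
\end{equation}
If the empirical measure is replaced by a smooth positive density $\rho$, then
\[
v^a(x)=-\int G_a(x,y)\,\partial_a(\beta V+\log\rho)(y)\,\rho(y)\,dy .
\]
This is a kernel average of the velocity in \eqref{flow} for the potential $\beta V$. It vanishes at the density of $\Pi_\beta$ for every $V$, so the obstruction in Proposition \ref{prop_bias} is absent. For particles, the reproducing property gives $v\in\cH$ and
\begin{equation}
\label{reproducing}
\langle v,u\rangle_\cH=\frac1N\sum_{j=1}^N\cD_\beta u(x_j)\qquad\text{for all }u\in\cH .
\end{equation}

\begin{algorithm}[H]
\caption{Annealed noise-free sampling with tensor kernels}
\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input}: Integers $m\ge1$, $M\ge1$ and $N\ge M^2$. Set $K=M^3$ and $h=M^{-2}$.
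\State \textbf{Initialize} $x_1,\dots,x_N$ independently and uniformly on $\TT^d$.
\For{$k=1,\dots,K$}
\State \textbf{Compute} $v(x_1),\dots,v(x_N)$ from \eqref{def_v} with $\beta=\beta_k=k/K$.
\State \textbf{Update} $x_i\leftarrow x_i+h\,v(x_i)$ for all $i$.
\EndFor
\State \textbf{Output}: $x_1,\dots,x_N$.
\end{algorithmic}
\end{algorithm}

Let $P$ be the joint law of the output, and let
\[
\mathcal{E}=\frac1N\,\KL\big(P\,\big\|\,(\Pi^*)^{\otimes N}\big).
\]
Section \ref{sec_entropy} bounds $\mathcal{E}$ in terms of approximate solutions of the equation $\cD_\beta u=V-\text{const}$. Sections \ref{sec_lattice} and \ref{sec_mixing} construct these solutions. They are used only in the analysis and are never computed by the algorithm.

Assumption \ref{ass_local} is in force throughout. The constants $C,c>0$ may change from line to line. They depend only on the parameters in the assumptions being used, and never on $d$, $m$, $M$, $N$ or $\beta$.

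\subsection{Analysis of the Relative Entropy}
\label{sec_entropy}

Let $J$ be the $Nd\times Nd$ Jacobian matrix of the map $\bx\mapsto(v(x_1),\dots,v(x_N))$. Let $\Gamma\ge1$ be a common upper bound for
\begin{equation}
\label{def_Gamma}
|w^a|,\qquad|\partial_{y^a}w^a|,\qquad\|\nabla^2V\|,\qquad\|J\|,
\end{equation}
over all arguments, all $a$ and all $\beta\in[0,1]$. Here $\|\cdot\|$ is the spectral norm.

\begin{lemma}
\label{lem_Gamma}
For the kernels \eqref{def_G}, one may take $\Gamma=C^m$.
\end{lemma}
\begin{proof}
The function $w^a$ and its first partial derivatives are bounded by $C^m$, and $w^a$ depends only on the coordinates of $x$ and $y$ in $B_m(a)$. The entries of $J$ are
\begin{equation}
\label{entries}
J_{(i,a),(j,b)}=\frac{\delta_{ij}}N\sum_{j'}\partial_{x^b}w^a(x_i,x_{j'})+\frac1N\,\partial_{y^b}w^a(x_i,x_j).
\end{equation}
They vanish unless $b\in B_m(a)$. So the absolute row and column sums of $J$ are at most $2\Delta^{m+1}C^m$, which bounds $\|J\|$. In the same way, $\|\nabla^2V\|\le C$.
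\end{proof}

The next proposition says that if the particles have nearly the correct mean energy at each temperature, then their joint law ends with nearly the correct entropy.

\begin{proposition}
\label{prop_entropy}
Suppose $M^2\ge2\Gamma$. For any $u_1,\dots,u_K\in\cH$,
\[
\mathcal{E}\le\cR+\frac{\max_k\|u_k\|_\cH^2+3d\,\Gamma^3}{M},\qquad
\cR:=\log Z(1)+\frac1K\sum_{k=1}^K\max_{x\in\TT^d}\big(V-\cD_{\beta_k}u_k\big)(x).
\]
\end{proposition}
\begin{proof}
Let $\bx_k$ be the configuration after $k$ iterations, let $p_k$ be its density, and put $\bar V(\bx)=N^{-1}\sum_iV(x_i)$. Define
\[
F_k=\frac1N\,\E\log p_k(\bx_k)+\beta_k\,\E\bar V(\bx_k).
\]
Then $F_0=0$ and $\mathcal{E}=F_K+\log Z(1)$.

Fix $k$, write $\bx_{k-1}=(x_i)$, and let $v$ and $J$ correspond to $\bx_{k-1}$ and $\beta_k$. Since $h\|J\|\le1/2$, the lift of the update to $\R^{Nd}$ is the identity plus a periodic contraction. The update is therefore a $C^1$ diffeomorphism of $\TT^{Nd}$, and a change of variables gives
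\begin{equation}
\label{increment}
F_k-F_{k-1}=\frac1K\,\E\bar V(\bx_{k-1})+\frac1N\,\E\Big[-\log\det(I+hJ)+\beta_k\sum_i\big(V(x_i+hv(x_i))-V(x_i)\big)\Big].
\end{equation}
The power series of the logarithm, together with $|\Tr J^n|\le Nd\,\Gamma^n$, yields
\[
\log\det(I+hJ)\ge h\Tr J-h^2Nd\,\Gamma^2 .
\]
Taylor's formula yields
\[
V(x_i+hv(x_i))-V(x_i)\le h\nabla V(x_i)\cdot v(x_i)+\tfrac12h^2d\,\Gamma^3 .
\]
For the terms of first order, we use \eqref{entries} and then \eqref{reproducing} with $u=v$:
\[
\Tr J-\beta_k\sum_i\nabla V(x_i)\cdot v(x_i)=\sum_i\cD_{\beta_k}v(x_i)+\frac1N\sum_{i,a}\partial_{y^a}w^a(x_i,x_i)\ge N\|v\|_\cH^2-d\,\Gamma .
\]
Since $1/N\le h$, substitution in \eqref{increment} gives
\[
F_k-F_{k-1}\le\E\Big[\frac1K\bar V(\bx_{k-1})-h\|v\|_\cH^2\Big]+3h^2d\,\Gamma^3 .
\]
Next, \eqref{reproducing} with $u=u_k$ shows that
\[
\bar V(\bx_{k-1})\le\max_x(V-\cD_{\beta_k}u_k)+\langle v,u_k\rangle_\cH ,
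\]
and we have $K^{-1}\langle v,u_k\rangle_\cH-h\|v\|_\cH^2\le\|u_k\|_\cH^2/(4K^2h)$. Summing over $k$ and using $Kh=M$ and $Kh^2=1/M$ completes the proof.
\end{proof}

All the fields $u_k$ below are built from one local construction. For a vertex set $\Lambda$, let $\bar\Lambda$ be $\Lambda$ together with its neighbors. Let $E_\Lambda$ be the conditional expectation under $\Pi_\beta$ given the coordinates outside $\Lambda$.

\begin{lemma}
\label{lem_local}
Let $\beta\in[0,1]$ and $|\Lambda|\le n$, and let $f$ be smooth and depend only on the coordinates in $S$. There is a smooth field $u$, depending only on the coordinates in $S\cup\bar\Lambda$, with $u^a=0$ for $a\notin\Lambda$, such that
\[
\cD_\beta u=f-E_\Lambda f,\qquad \|E_\Lambda f\|_*+\max_a\|u^a\|_*\le C(n)\|f\|_* .
\]
The constant $C(n)$ depends only on $n$, $\Delta$ and $L$. In particular, it does not depend on $S$.
\end{lemma}
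\begin{proof}
Let $W$ be the sum of the terms $V_A$ with $A\cap\Lambda\neq\emptyset$. The conditional density of the coordinates in $\Lambda$ is $p=e^{-\beta W}/\int e^{-\beta W}dx^\Lambda$. It depends only on the coordinates in $\bar\Lambda$, of which there are at most $(\Delta+1)n$. The chain rule gives $\|p\|_*,\|1/p\|_*\le C(n)$. Since $E_\Lambda f=\int pf\,dx^\Lambda$, the bound on $E_\Lambda f$ follows from \eqref{leibniz}.

Let $\mathsf{M}_a$ denote averaging over $x^a$. Let $\mathsf{I}_a$ be the convolution in $x^a$ with the sawtooth function for which $\partial_a\mathsf{I}_a=1-\mathsf{M}_a$. Both operators are bounded in $\|\cdot\|_*$ by absolute constants. Write $\Lambda=\{a_1,\dots,a_{n'}\}$ and $\psi=p\,(f-E_\Lambda f)$, and set
\[
u^{a_t}=p^{-1}\,\mathsf{I}_{a_t}\mathsf{M}_{a_1}\cdots\mathsf{M}_{a_{t-1}}\psi,\qquad t=1,\dots,n' .
\]
For $a\in\Lambda$ we have $\partial_a\log p=-\beta\partial_aV$. The resulting sum telescopes:
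\[
p\,\cD_\beta u=\sum_{a\in\Lambda}\partial_a(p\,u^a)=\psi-\int\psi\,dx^\Lambda=\psi .
\]
The bound on $u$ again follows from \eqref{leibniz}.
\end{proof}

\subsection{Analysis for Lattice Potentials at Any Temperature}
\label{sec_lattice}

At a phase transition, the conditional mean energy of a large block may depend strongly on its boundary. Proposition \ref{prop_entropy} only needs an upper bound that is accurate on average over $\beta$, and the convexity of the free energy provides one.

\begin{theorem}
\label{thm_lattice}
Let Assumption \ref{ass_local} hold on a lattice graph of dimension $q$ and range $r$. For each $m\ge\Delta+1$ there is a number $C(m)$, depending only on $m,q,r,\Delta,L$, such that for $M\ge C(m)$ and $N\ge M^2$,
\[
\frac{\mathcal{E}}d\le C\,m^{-1/(2q)}+\frac{C(m)}M .
\]
In particular, for every $\varepsilon>0$, Algorithm \ref{algo} achieves $\mathcal{E}\le\varepsilon d$ with numbers of particles and iterations that do not depend on $d$.
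\end{theorem}
\begin{proof}
Let $\ell=\lfloor(m/(\Delta+1))^{1/q}\rfloor$ and partition $\Z^q$ into cubes of side $\ell$. Call a clique \emph{cut} if it meets more than one cube. Under a uniformly random shift of the partition, a given clique is cut with probability at most $qr/\ell$. Fix a shift that cuts at most $Cd/\ell$ cliques.

Let the blocks $\Lambda$ be the connected components of the subgraphs induced on the cubes. Every clique that is not cut lies in one block. Put
\[
f_\Lambda=\sum_{A\subset\Lambda}V_A,\qquad V^0=\sum_\Lambda f_\Lambda,\qquad \Phi_\Lambda(t)=\log\int e^{-tf_\Lambda}dx,\qquad\Phi(t)=\sum_\Lambda\Phi_\Lambda(t)=\log\int e^{-tV^0}dx .
\]
Let $\omega_\Lambda$ be $L$ times the number of cut cliques that meet $\Lambda$, and let $\omega=\sum_\Lambda\omega_\Lambda$. Then $\|V-V^0\|_\infty\le\omega\le Cd/\ell$.

Fix $\beta$, apply Lemma \ref{lem_local} to each pair $(f_\Lambda,\Lambda)$, and add the fields. Each $\bar\Lambda$ is connected and has at most $m$ vertices. By \eqref{embedding}, we obtain $u\in\cH$ with
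\[
\|u\|_\cH^2\le C(m)\,d,\qquad V-\cD_\beta u=V-V^0+\sum_\Lambda E_\Lambda f_\Lambda .
\]
The conditional density of the coordinates in $\Lambda$ is at most $\exp(2\omega_\Lambda-\beta f_\Lambda-\Phi_\Lambda(\beta))$. For $\eta>0$, Jensen's inequality therefore gives
\[
\eta\,E_\Lambda f_\Lambda\le\log E_\Lambda e^{\eta f_\Lambda}\le2\omega_\Lambda+\Phi_\Lambda(\beta-\eta)-\Phi_\Lambda(\beta).
\]
Summing over the blocks and using the convexity of $\Phi$, we find
\[
\max_x(V-\cD_\beta u)\le\omega+2\omega/\eta-\Phi'(\beta-\eta).
\]

Let $u_k$ be this field for $\beta=\beta_k$. The function $-\Phi'$ is nonincreasing, $|\Phi'|\le\|V^0\|_\infty\le Cd$, and $\Phi(0)=0$. Hence
\[
-\frac1K\sum_{k=1}^K\Phi'(\beta_k-\eta)\le\Phi(-\eta)-\Phi(1-\eta)\le-\Phi(1)+C\eta d .
\]
Since $\log Z(1)\le\Phi(1)+\omega$, it follows that $\cR\le2\omega+2\omega/\eta+C\eta d$. The choice $\eta=\ell^{-1/2}$ gives $\cR\le Cd\,m^{-1/(2q)}$. Proposition \ref{prop_entropy} and Lemma \ref{lem_Gamma} now give the theorem.
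\end{proof}

\subsection{Analysis for Potentials with Spatial Mixing}
\label{sec_mixing}

Total variation accuracy requires $\varepsilon$ to be of order $1/d$, so the dependence on $\varepsilon$ must be polynomial. Even under exponential decay of correlations, a single block of radius $\log(1/\varepsilon)$ has too many vertices for this purpose when $q\ge2$. We will instead apply Lemma \ref{lem_local} repeatedly to blocks of fixed size. Each resulting field then depends on only $\mathcal{O}(\log(1/\varepsilon))$ coordinates.

\begin{lemma}
\label{lem_recursion}
Let Assumptions \ref{ass_local} and \ref{ass_mixing} hold. For all $\beta\in[0,1]$ and $m\ge1$ there is a field $u$ such that
\[
\Big\|V-\int V\,d\Pi_\beta-\cD_\beta u\Big\|_\infty\le Cd\,e^{-cm}.
\]
Each component $u^b$ is a sum of at most $C^m$ functions, each of which depends only on a set in $\cC_b$ and has $\|\cdot\|_*$ norm at most $C^m$. Consequently $\|u\|_\cH^2\le C^md$.
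\end{lemma}
\begin{proof}
Let $n=\lfloor(m-\Delta-1)/\Delta^{R+2}\rfloor$. If $n\le0$, then $m\le C$ and we may take $u=0$. Assume $n\ge1$.

\emph{Splitting one function.} Consider a pair $(f,S)$, where $f$ depends only on the coordinates in $S$. If $S$ is empty, then $f$ is constant and we leave it unchanged. Otherwise, choose $a\in S$ and put
\[
\Lambda=\{a\}\cup\big(B_R(a)\setminus S\big).
\]
Since $\Lambda\cap S=\{a\}$,
\[
E_\Lambda f(x)=\int f(y,x^{S\setminus\{a\}})\,p^a_\Lambda(y\,|\,x)\,dy .
\]
The density $p^a_\Lambda(y\,|\,x)$ depends on $x$ only through the coordinates in $\bar\Lambda\setminus\Lambda$, and this set is contained in $(S\setminus\{a\})\cup\partial B(a)$. Let $x^\circ$ be $x$ with the coordinates in $\partial B(a)$ set to zero. Define
\[
f'(x)=\int f(y,x^{S\setminus\{a\}})\,p^a_\Lambda(y\,|\,x^\circ)\,dy,\qquad f''=E_\Lambda f-f' .
\]
Then $f'$ depends only on $S'=S\setminus\{a\}$, and $f''$ depends only on $S''=S'\cup\partial B(a)$. We call $(f',S')$ and $(f'',S'')$ the children of $(f,S)$. Lemma \ref{lem_local} and \eqref{leibniz} provide a field $\tilde u$ with
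\begin{equation}
\label{split}
f=\cD_\beta\tilde u+f'+f'',\qquad\|f'\|_*,\ \|f''\|_*,\ \max_b\|\tilde u^b\|_*\le C\|f\|_* .
\end{equation}
By Assumption \ref{ass_mixing},
\[
\|f'\|_\infty\le\|f\|_\infty,\qquad\|f''\|_\infty\le\frac1{4s}\|f\|_\infty .
\]
Give each pair the weight $\|f\|_\infty e^{|S|/s}$. We have $|S'|=|S|-1$ and $|S''|\le|S|-1+s$. The total weight of the two children is therefore at most the weight of their parent multiplied by
\begin{equation}
\label{contraction}
e^{-1/s}\Big(1+\frac e{4s}\Big)\le e^{-1/(4s)} .
\end{equation}

\emph{Iterating.} For a clique $A$, start from $(V_A,A)$ and split for $n$ generations. By \eqref{split} and \eqref{contraction},
\begin{equation}
\label{clique}
V_A=\cD_\beta u_A+c_A+e_A,\qquad\|e_A\|_\infty\le Le^{\Delta+1}e^{-n/(4s)} .
\end{equation}
Here $c_A$ is a constant, $e_A$ is the sum of the functions in generation $n$, and $u_A$ is a sum of fewer than $2^n$ fields $\tilde u$. Their components have $\|\cdot\|_*$ norm at most $C^n$.

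Consider one of these fields, and let $a_1,\dots,a_t$, with $t\le n$, be the vertices chosen along its branch. The indices of its nonzero components, and the coordinates on which it depends, lie in
\[
U=A\cup B_{R+1}(a_1)\cup\dots\cup B_{R+1}(a_t).
\]
Each center lies in the union of the preceding sets, so $U$ is connected. Moreover $|U|\le\Delta+1+n\Delta^{R+2}\le m$. Hence $U\in\cC_b$ for every $b$ with $\tilde u^b\neq0$.

\emph{Summing over cliques.} Let $u=\sum_Au_A$. Only cliques contained in $B_m(b)$ contribute to $u^b$, and there are at most $2^\Delta\Delta^{m+1}$ of them. This proves the assertion about the components, and \eqref{embedding} then bounds $\|u\|_\cH$. By \eqref{clique}, the function $V-\cD_\beta u$ is uniformly within $Cde^{-n/(4s)}$ of a constant. Its mean under $\Pi_\beta$ is $\int V\,d\Pi_\beta$, so it is within twice that distance of this mean.
\end{proof}

We can now prove the main theorem.

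\begin{theorem}
\label{thm_mixing}
Let Assumptions \ref{ass_local} and \ref{ass_mixing} hold. There are $C,c>0$, depending only on $\Delta,L,R,s$, such that for all $d$, all $m\ge1$, $M\ge C^m$ and $N\ge M^2$, the output of Algorithm \ref{algo} satisfies
\[
\frac1{Nd}\,\KL\big(P\,\big\|\,(\Pi^*)^{\otimes N}\big)\le Ce^{-cm}+\frac{C^m}M .
\]
In particular, for $\varepsilon\in(0,1/2]$, the left side is at most $\varepsilon$ for a choice of parameters with $m=\mathcal{O}(\log(1/\varepsilon))$ and $N,K\le\varepsilon^{-O(1)}$, independently of $d$.
\end{theorem}
\begin{proof}
Let $u_k$ be the field of Lemma \ref{lem_recursion} for $\beta=\beta_k$. The function $\beta\mapsto\int V\,d\Pi_\beta=-(\log Z)'(\beta)$ is nonincreasing, and $Z(0)=1$. Therefore
\[
\log Z(1)+\frac1K\sum_{k=1}^K\int V\,d\Pi_{\beta_k}\le0,
\]
and so $\cR\le Cde^{-cm}$. Proposition \ref{prop_entropy}, with $\|u_k\|_\cH^2\le C^md$ and $\Gamma=C^m$, gives the inequality. For the last assertion, take the least $m\ge1$ with $Ce^{-cm}\le\varepsilon/2$, and then $M=\lceil2C^m/\varepsilon\rceil$ and $N=M^2$.
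\end{proof}

\subsection{Sampling Accuracy and Computational Complexity}

One iteration of Algorithm \ref{algo} uses $N$ evaluations of $\nabla V$ and $\mathcal{O}(C^mN^2d)$ arithmetic operations on real numbers. It needs neither a TT approximation of $e^{-V/2}$ nor a normalizing integral.

\begin{corollary}
\label{cor_TV}
Let Assumptions \ref{ass_local} and \ref{ass_mixing} hold, and let $\delta\in(0,1/2]$. With at most $(d/\delta)^C$ particles, gradient evaluations and arithmetic operations, Algorithm \ref{algo} achieves
\[
d_{TV}\big(\mathrm{Law}(x_i),\Pi^*\big)\le\delta\quad\text{for every }i,\qquad
\E\,\Big|\frac1N\sum_{i=1}^Nf(x_i)-\int f\,d\Pi^*\Big|\le2\delta
\]
for every measurable $f:\TT^d\to[-1,1]$. The exponent $C$ depends only on $\Delta,L,R,s$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm_mixing} with $\varepsilon=\delta^2/d$, increasing $N$ if necessary so that $N\ge\delta^{-2}$. Then $\mathcal{E}\le\delta^2$. The particles are exchangeable, and KL divergence from a product measure is superadditive. Hence $\KL(\mathrm{Law}(x_i)\|\Pi^*)\le\delta^2$, and Pinsker's inequality gives the first claim.

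Let $Y$ be the absolute error in the second claim. Under $(\Pi^*)^{\otimes N}$, Hoeffding's lemma bounds the mean of $e^{tY}$ by $2e^{t^2/(2N)}$. The variational formula for KL divergence gives, for $t>0$,
\[
\E Y\le\frac{N\mathcal{E}+\log2}t+\frac t{2N}.
\]
Optimizing in $t$ yields $\E Y\le\sqrt{2\mathcal{E}+2(\log2)/N}\le2\delta$.
\end{proof}

The kernels \eqref{def_G} use the interaction graph. When the graph is unknown, a single kernel of TT rank one still gives a quasi-polynomial bound.

\begin{corollary}
\label{cor_rank_one}
Replace every $G_a$ in Algorithm \ref{algo} by
\[
G(x,y)=\prod_{b=1}^d\Big(1+\frac{g(x^b-y^b)-1}d\Big).
\]
Under Assumptions \ref{ass_local} and \ref{ass_mixing}, the conclusions of Corollary \ref{cor_TV} hold at cost $(2d)^{C\log(d/\delta)}$.
\end{corollary}
\begin{proof}
The proof of Proposition \ref{prop_entropy} uses the kernels only through \eqref{reproducing}, \eqref{def_Gamma} and \eqref{entries}. The kernel $G$ and its partial derivatives up to order two are bounded by an absolute constant, so we may take $\Gamma=Cd$. Its Fourier coefficients are $\prod_{b\in\operatorname{supp}\xi}(d\,\xi_b^4)^{-1}$. Thus \eqref{embedding} holds with $(2d)^m$ in place of $2^m$, for every $m$. The fields of Lemma \ref{lem_recursion} now give
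\[
\mathcal{E}\le Cde^{-cm}+\frac{(Cd)^{m+4}}M .
\]
A choice of $m=\mathcal{O}(\log(d/\delta))$ and $M=\lceil2(Cd)^{m+4}/\delta^2\rceil$ makes $\mathcal{E}\le\delta^2$. With $N=M^2$, the proof of Corollary \ref{cor_TV} applies.
\end{proof}

We close the section by comparing these bounds with the two closest analyses.
\begin{itemize}
\item The mixing time in \cite{HOL} is logarithmic in $d$, but it concerns Gaussian laws and infinitely many particles. Corollary \ref{cor_TV} uses polynomially many iterations, and it accounts for every particle and every operation, for targets that need not be log-concave.
\item The polynomial bound in \cite{BBG} controls a kernel discrepancy averaged over time. Corollary \ref{cor_TV} controls the last iterate against all bounded test functions, including discontinuous functions of all $d$ coordinates. In exchange, it requires annealing, locality and spatial mixing.
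\end{itemize}

\section{Conclusion}

We have shown that deterministic interactions between randomly initialized particles suffice for polynomial-time sampling of smooth local Gibbs distributions on the torus with spatial mixing along the annealing path. Annealing reduces convergence in KL divergence to the control of one observable, the energy. Spatial mixing then represents the energy, up to a constant and a small error, as the weighted divergence of a field that is a sum of local terms. For TT-BRWP itself, the extension of unbiasedness to non-Gaussian targets fails in the sense of Proposition \ref{prop_bias}.

Several questions remain open. Our exponents depend on the model and have not been optimized, so the theorems do not supply practical parameter values. The proofs use a compact state space and a graph of bounded degree, and they do not cover unbounded potentials on $\R^d$ or inverse problems with dense forward operators. It would also be useful to know whether a localized form of the kernel formula \eqref{kernel_formula} admits a similar guarantee, and whether annealing can be dispensed with.

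\end{document}
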